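# The Key Size of Perfect Distortion Based Security for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor encrypts $n$ i.i.d. readings from a finite alphabet, using a shared key and private randomness. We ask how many key values are needed so that the cryptogram gives an eavesdropper exactly no advantage, in squared error, in estimating an inference computed from each reading. Suppose the inference is rational-valued and its mean has $r\ge1$ independent irrational components and satisfies a mild Diophantine condition. Then the answer is $(r+o(1))\log n/\log\log n$, that is, $\log\log n-\log\log\log n+\log r+o(1)$ bits. If the mean is rational, a bounded key suffices. We also show that, for each such source and all large $k$, one $k$-bit key protects an infinite stream with zero delay and leakage $2^{-\Omega(k2^k)}$. Under the same condition on the mean, the order of this exponent is optimal.

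## I. Introduction

An eavesdropper on a cyber physical system is often interested in the quantities that drive control decisions, and her success is naturally measured by her estimation error. Tsai, Agarwal, Fragouli and Diggavi [1] call a cipher perfectly secure in the distortion sense if this error is as large as it would be without the cryptogram. They ask for the least key that achieves this, and for the best distortion that a given key allows. We study both questions for a memoryless source and a single key covering $n$ readings.

Consider binary readings. If a one has probability $1/3$, three key values suffice for every $n$. The sensor hides its sequence among three sequences that, at each time, contain a single one between them. If the probability is $1/\sqrt2$, no list of equally likely sequences can work, because its averages are rational. The candidates must have unequal posterior weights, and these weights must produce the value $1/\sqrt2$ at all $n$ times. We show that the shortest possible lists then have about $\log n/\log\log n$ entries.

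The paper makes three contributions, all for finite-alphabet i.i.d. sources and encoders with private randomness.

- We determine the minimum number of key values for perfect distortion based security, including the leading constant, for rational-valued inferences whose mean is irrational and Diophantine. The upper bound needs no Diophantine condition.
- We show that, for every source, $\log\log n-\log\log\log n+O(1)$ key bits make each individual reading exactly independent of the cryptogram. This is optimal for almost every source.
- We show that a fixed $k$-bit key leaks at most $2^{-ck2^k}$ for large $k$, over any horizon. Under the assumptions of the first item, this is tight up to the source-dependent constant $c$.

Section II gives the model and Section III states the results. Section IV proves the results on perfect security, and Section V the result on a fixed key.

### A. Related Work

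Shannon's perfect secrecy [2] needs a key as long as the message entropy. Yamamoto [3] measured secrecy by the eavesdropper's distortion. The closest results to ours are those of Schieler and Cuff [4], [5]. They show that any unboundedly growing key drives this distortion to its maximum as $n\to\infty$, and that a large constant key comes arbitrarily close. These are limiting statements. We determine the key that attains the maximum exactly at length $n$, and the rate at which a constant key approaches it. As with their small-key schemes, our guarantees assume that no readings are disclosed to the eavesdropper.

For a uniform scalar source at block length one, [1] bounds the leakage by a constant times $4^{-k}$, and achieves zero leakage with one bit on regularly spaced alphabets. Agarwal et al. [6] achieve zero leakage with one bit for point-symmetric trajectories. Li and El Gamal [7] obtain leakage of order $2^{-k}$ for all functions of a uniform message at once. Calmon et al. [8] use lists to hide individual symbols.

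Our lists are the bins of [1] with unequal weights. With equal weights, the couplings we use are the complete mixes surveyed in [9]. The idea of using Hadamard matrices to build $N\times N$ binary systems with condition number $N^{(1/2+o(1))N}$ is due to Håstad [10] and Alon and Vu [11]. We need a version that also has positive weights and prescribed marginals, and we construct it from scratch.

## II. Setup

The readings $X_1,\dots,X_n$ are i.i.d. with law $p$ on $\mathcal X=\{1,\dots,m\}$, where $m\ge2$ and every $p_a>0$. Write $\mu=p^{\otimes n}$. The inference at time $t$ is $Y_t=f(X_t)\in\mathbb R^d$, with mean $\bar y$.

The key $K$ is uniform on $N$ values and independent of the source. Its length is $k=\log N$ bits, where $\log$ has base 2. The sensor forms a cryptogram $\tau$ from $X^n$, $K$ and private randomness that it shares with nobody. The receiver must recover $X^n$ from $(\tau,K)$ with probability one. The encoders in [1] are deterministic, and Proposition 4 shows why we allow private randomness.

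Eve sees $\tau$, and her best estimate of $Y_t$ is $\mathbb E[Y_t\mid\tau]$. Her average squared error falls short of $D_{max}=\mathbb E|Y_1-\bar y|^2$ by the *leakage*

$$\Delta=D_{max}-D_{ach}=\frac1n\sum_{t=1}^n\mathbb E\,\big|\mathbb E[Y_t\mid\tau]-\bar y\big|^2 .$$

The two questions of [1] concern the following quantities.

- $N^*(n)$, the least $N$ for which some cipher has $\Delta=0$.
- $\Delta^*(n,N)$, the infimum of $\Delta$ over ciphers with $N$ key values.

The *irrational rank* of the mean is

$$r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{1,\bar y_1,\dots,\bar y_d\}-1 .$$

We call $\bar y$ *Diophantine* if there is a $\kappa$ such that

$$|c_0+c\cdot\bar y|\ge(2+|c_0|+|c|)^{-\kappa}$$

for all $(c_0,c)\in\mathbb Z^{d+1}$ for which the left side is nonzero. By Liouville's inequality, this holds when the coordinates of $\bar y$ are algebraic. For rational-valued $f$, the Borel–Cantelli lemma shows that it holds for almost every $p$.

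All asymptotic statements are for fixed $p$ and $f$. The constants $c,C>0$ may depend on them and may change from line to line.

## III. Main Results

**Theorem 1.** *Let $f$ take values in $\mathbb Q^d$.*

1. *If $r=0$, then $N^*(n)$ is bounded.*
2. *If $r\ge1$, then $N^*(n)\to\infty$ and $N^*(n)\le(r+o(1))\log n/\log\log n$.*
3. *If $r\ge1$ and $\bar y$ is Diophantine, then*

$$N^*(n)=(r+o(1))\,\frac{\log n}{\log\log n}.$$

For example, let the inference take values in $\{1,\dots,20\}$, with any distribution. Then $r\le1$, so $\log\log n-\log\log\log n+o(1)$ bits protect $n$ readings perfectly. For almost every distribution, this cannot be reduced by any fixed positive amount.

Now let $f$ map each symbol to its indicator vector. Then $\bar y=p$, and $\Delta=0$ says that each $X_t$ is independent of $\tau$. For almost every $p$ we have $r=m-1$. Theorem 1 therefore gives the following.

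**Corollary 2.** *For every $p$, there is a cipher with at most $(m-1+o(1))\log n/\log\log n$ key values under which each $X_t$ is independent of $\tau$. For almost every $p$, this number is asymptotically optimal.*

Such a cipher forces the maximum distortion for every inference and every per-letter distortion measure simultaneously. The cipher of Theorem 1 encodes a whole block, and its last step is obtained by linear programming duality. The next result uses an explicit cipher.

**Theorem 3.**

1. *For every $p$ and $f$, and all sufficiently large $N$, there is a zero-delay cipher that uses one key for an infinite stream and has $\Delta\le N^{-N/(2m)}$ at every horizon.*
2. *If $f$ is rational-valued, $r\ge1$ and $\bar y$ is Diophantine, then $\liminf_{n\to\infty}\Delta^*(n,N)\ge N^{-CN}$ for all $N\ge2$.*

So, under the assumptions of part 2, the optimal long-run leakage is $2^{-\Theta(k2^k)}$. The threshold on $N$ in part 1 depends on the source, whereas the bounds of [1] are uniform in the alphabet size.

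> **Algorithm 1 (zero-delay cipher).** The input is a probability vector $w$ of length $N$ and the law of a random column $Z\in\mathcal X^N$ with $Z_j\sim p$ for every $j$.
> 1. Draw $J\sim w$ privately, once, and send $J+K \bmod N$.
> 2. At time $t$, draw a column from the law of $Z$ conditioned on its $J$-th entry being $X_t$, and send it.
> 3. The receiver recovers $J$ and reads the $J$-th entry of each column.

The last result concerns the two modeling assumptions in Theorem 1.

**Proposition 4.**

1. *For every nonconstant real-valued $f$ and almost every $p$, $N^*(n)\ge c\sqrt{\log n}$ for large $n$.*
2. *For a binary source with transcendental bias and nonconstant $f$, a deterministic encoder with $\Delta=0$ needs $N\ge2^n$.*

By part 1 and Corollary 2, the key length is $\Theta(\log\log n)$ bits for every nonconstant inference and almost every source. By part 2, without private randomness it can be $n$ bits.

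## IV. Proofs for Perfect Security

### A. Ciphers as Lists

A *list* is a probability measure $\sum_{j=1}^N w_j\delta_{x_j}$ on $\mathcal X^n$. We picture it as an array with rows $x_j$ and one column for each time. It is *balanced* if $\sum_jw_jf(x_{j,t})=\bar y$ for every $t$.

**Lemma 5.** *A cipher with $N$ key values and $\Delta=0$ exists if and only if $\mu$ is a convex combination of balanced lists with at most $N$ rows.*

*Proof.* Given $\tau$, the source is one of the $N$ sequences obtained by decoding $\tau$ with each key. So every posterior is a list, the posteriors average to $\mu$, and they are balanced when $\Delta=0$. The balanced lists form a compact set in a finite-dimensional space, so the average can be taken to be finite.

Conversely, let $\mu=\sum_i\lambda_i\sum_jw_{ij}\delta_{x_{ij}}$. Give $(i,j)$ the law $\lambda_iw_{ij}$. The sensor draws $(i,j)$ conditioned on $x_{ij}=X^n$ and sends $(i,\ j+K \bmod N)$. Eve's posterior is then list $i$. ∎

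Carathéodory's theorem now gives $N^*(n)\le nd+1$, or $\log n+O(1)$ bits. The rest of the section improves this baseline exponentially.

### B. Weights with Exact Column Sums

The next lemma is the main construction. Its column sums are exact, while its marginals are only approximately right.

**Lemma 6.** *Let $\mathcal P$ be a finite set of strictly positive probability vectors on $\mathcal X$. Suppose their entries lie in a $\mathbb Q$-vector space that contains $1$ and has dimension $r+1\ge2$. For every small $\eta>0$, there is a probability vector $w$ with*

$$N\le(2r+o(1))\frac{\log(1/\eta)}{\log\log(1/\eta)}\qquad(\eta\to0)$$

*entries, each at least $N^{-2}$, with the following property. For each $q\in\mathcal P$ there is a random $Z\in\mathcal X^N$ such that, for all $a$ and $j$,*

$$\sum_{i:\,Z_i=a}w_i=q_a\quad\text{surely},\qquad|\mathbb P(Z_j=a)-q_a|\le\eta. \tag{1}$$

*Proof.* In this proof, constants depend only on $\mathcal P$. We call the $N$ indices *particles* and the symbols *colors*. Let $\gamma\le1/2$ be the smallest entry occurring in $\mathcal P$. Choose a positive integer $D$ and reals $\xi_1,\dots,\xi_r$ such that each entry of each $q\in\mathcal P$ has the form

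$$q_a=c_{a0}/D+\sum_{i=1}^rc_{ai}\xi_i,\qquad c_{ai}\in\mathbb Z .$$

Let $L\equiv3\pmod4$ be a large prime, and put

$$\Lambda=\frac{L+1}4,\qquad \ell=\Big\lfloor\frac{L-1}r\Big\rfloor,\qquad s=\lceil\log2L\rceil,\qquad\varepsilon=2^{-s}.$$

Let $S_{ij}=1$ if $i-j$ is a square modulo $L$, zero included, and $S_{ij}=0$ otherwise. By Paley's construction [12], every column of $S$ has $2\Lambda$ ones, and

$$S^{\mathsf T}S=\Lambda(I+\mathbf 1\mathbf 1^{\mathsf T}). \tag{2}$$

*Step 1: the weights.* Let $M$ be a multiple of $D$, fixed below. We define three families of real variables.

- The *short variables* are the dyadic numbers $2^{-h}$ for $1\le h\le s$, and the fractional parts $u_{i,h}=\{2^hM\xi_i\}$ for $1\le i\le r$ and $0\le h\le s$.
- The variables $\omega_1,\dots,\omega_L\in[\varepsilon,2\varepsilon)$ are specified modulo $\varepsilon$. The first $r\ell$ of them form $r$ runs of length $\ell$. Run $i$ starts with a value congruent to $u_{i,s}$ and continues by $\omega_{j+1}\equiv\Lambda\omega_j$. At least one variable remains, and we choose the remaining ones so that $\sum_j\omega_j\equiv0$.
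- The variables $\omega'_1,\dots,\omega'_L\in[\varepsilon,2\varepsilon)$ satisfy $\omega'\equiv S\omega\pmod\varepsilon$.

The particles are arranged in *blocks* of total weight 3, each containing one distinguished *filler* particle. A short variable with value $u$ gets $G_0$ blocks, each made of a particle of weight $1+u$ and a filler of weight $2-u$. Here $G_0$ is a constant, chosen in Step 4. There are also two *long blocks*. One has particles of weights $\omega_j$, the other has particles of weights $\omega'_j$, and each has a filler that brings its total to 3.

The number $G=O(s)$ of blocks does not depend on $M$. Let $M$ be the least multiple of $D$ with $M\ge3G/\gamma$. Add a *pool* of $M-3G\ge3G$ particles of weight 1.

The total weight is $M$, and $w$ is the vector of weights divided by $M$. For large $L$ we have $N=2L+O(\log L)$ and $\min_jw_j\ge\varepsilon/M\ge N^{-2}$. We use the unnormalized weights below. Note that

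$$Mq_a\equiv\sum_ic_{ai}u_{i,0}\pmod1. \tag{3}$$

*Step 2: relations.* Let $v$ be the vector of all the variables. Write $e_{i,h}$, $e_j$ and $e'_j$ for the coordinate vectors of $u_{i,h}$, $\omega_j$ and $\omega'_j$. A *relation* is an integer vector $z$ such that:

- $z\cdot v\in\mathbb Z$;
- its entries on the short variables lie in $[-2,2]$;
- on each long block, its entries all lie in $\{0,1\}$ or all lie in $\{0,-1\}$.

The negative of a relation is a relation. The *cost* of a real vector is the least $\sum|\lambda_z|$ over its representations $\sum\lambda_zz$ as a combination of relations.

The coordinate vector of each dyadic variable has cost at most 1. This follows by induction on $h$, using the relations that express $2\cdot2^{-1}\in\mathbb Z$ and $2\cdot2^{-h}-2^{-(h-1)}=0$.

Consider the vectors

$$\sum_je_j,\qquad \alpha_i=\sum_jS_{ij}e_j-e'_i,\qquad\beta_j=\sum_iS_{ij}e'_i-e_{j+1},$$

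where for $\beta_j$ the indices $j$ and $j+1$ belong to the same run. Consider also $e_{i,s}-e_j$, where $j$ starts run $i$. Each of these vectors has inner product with $v$ in $\varepsilon\mathbb Z$. For $\beta_j$ this follows from (2). Each therefore becomes a relation after we add a 0/1 vector on the dyadic variables, and so has cost at most $s+1$.

By (2) again,

$$\Lambda e_j-e_{j+1}=\beta_j+\sum_iS_{ij}\alpha_i-\Lambda\sum_{j'}e_{j'},$$

so this vector has cost at most $(3\Lambda+1)(s+1)$. Multiply these vectors along run $i$ by $\Lambda^{-1},\Lambda^{-2},\dots,\Lambda^{1-\ell}$ and add. The sum telescopes, and we obtain

$$e_{i,s}=b_i+\Lambda^{1-\ell}e_{j(i)},\qquad\operatorname{cost}(b_i)=O(s), \tag{4}$$

where $j(i)$ is the last index of run $i$.

*Step 3: random vectors with tiny mean.* For $0\le h<s$, let $z_i=e_{i,0}-(2e_{i,h}-e_{i,h+1})$ with probability $2^{-h-1}$. With the remaining probability, let $z_i=e_{i,0}$. Then $z_i\cdot v\equiv u_{i,0}\pmod1$ surely, and $\mathbb Ez_i=\varepsilon e_{i,s}$.

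Fix $q\in\mathcal P$. For each color $a<m$, the vector $-\varepsilon\sum_ic_{ai}b_i$ has cost $O(s/L)$. For large $L$, these costs sum to at most $\gamma$. Using the coefficients as probabilities of disjoint events, we get random relations $R_a$ with these vectors as their means. At most one $R_a$ is nonzero at a time, and all are zero with probability at least $1-\gamma$.

Put $z^{(a)}=R_a+\sum_ic_{ai}z_i$. Its entries are bounded by a constant $B_0$. By (3) and (4),

$$z^{(a)}\cdot v\equiv Mq_a\pmod1,\qquad\|\mathbb Ez^{(a)}\|_\infty=O(\Lambda^{1-\ell}). \tag{5}$$

*Step 4: the coloring.* Take $G_0=\lceil mB_0/\gamma\rceil$, and color the particles in four stages.

1. For each short variable and each $a<m$, select as many of its blocks as the absolute value of its entry in $z^{(a)}$. Make these selections disjoint and uniformly random. If the entry is positive, give the filler color $m$ and the other particle color $a$. If it is negative, do the reverse.
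2. If $z^{(a)}$ is nonzero on a long block, select that block. If the nonzero entries are $+1$, give their particles color $a$ and the rest of the block color $m$. If they are $-1$, exchange the roles of the two colors.
3. Give each unselected block a single color, drawn independently from the law that makes the overall marginal of its filler equal to $q$. This law exists because each block is selected with probability at most $\gamma\le\min_aq_a$.
4. Color the pool, in uniformly random order, so that each color $a$ has total weight $Mq_a$.

We check that stage 4 is possible. After stage 3, the weight of color $a<m$ is congruent to $z^{(a)}\cdot v$ modulo 1, hence to $Mq_a$ by (5). The same holds for color $m$, because the total weight is an integer. Each color has weight at most $3G\le Mq_a$ at that point. So the missing amounts are nonnegative integers, and they sum to the size of the pool. This proves the first part of (1).

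For $a<m$, compare the probability that a block particle has color $a$ with the same probability for its filler. The difference is the corresponding entry of $\mathbb Ez^{(a)}$, divided by $G_0$ in the case of a short variable. By (5), all block particles have marginals within $O(\Lambda^{1-\ell})$ of $q$. The pool particles share a common marginal and carry at least half the weight. Taking expectations in the first part of (1) gives the same bound for them.

Finally, $\log\Lambda^{\ell-1}=(1+o(1))(L/r)\log L$. By the prime number theorem for arithmetic progressions, the error is at most $\eta$ for some admissible prime $L=(r+o(1))\log(1/\eta)/\log\log(1/\eta)$. ∎

### C. Upper Bounds in Theorem 1

Let $F=\operatorname{span}_{\mathbb Q}\{1,\bar y_1,\dots,\bar y_d\}$. We use the following observation.

> **(∗)** Suppose $q$ is a strictly positive distribution under which the mean of $f$ lies in $F^d$. Then $q$ is a finite mixture of strictly positive distributions with entries in $F$ and the same mean of $f$.

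Indeed, the total mass and the mean impose a linear system with rational coefficients and right side in $F^{d+1}$. Gaussian elimination gives a solution in $F^m$. Adding rational kernel vectors gives a dense set of such solutions, and $q$ lies in the convex hull of finitely many nearby ones.

**The case $r=0$.** By (∗), $p$ is a mixture of rational distributions $q$ with mean $\bar y$ and a common denominator $D$. Form a column by drawing $q$ from the mixture and arranging $Dq_a$ copies of each symbol $a$ in random order. Each entry has law $p$, and the average of $f$ over the column is $\bar y$. Taking $n$ independent columns and equal weights, Lemma 5 gives $N^*(n)\le D$.

**The case $r\ge1$.** Fix a small $\theta>0$ and put $\eta=n^{-1/2-\theta}$. We will choose a small rational $\rho>0$ depending on $\theta$, and then let $n\to\infty$. The constants $c,C,c_1,C_1$ below do not depend on $\theta$ or $\rho$. We write $\phi_-=\max(-\phi,0)$.

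*Step 1: a balanced list through any sequence.* Let $g=f-\bar y$, and let $H\subset L^2(p)$ be the span of the coordinates of $g$. Let $\Pi$ be the matrix of the orthogonal projection onto $H$, and define

$$Q(a,a')=p_{a'}-\rho\,\Pi(a,a').$$

For small $\rho$, this is a Markov kernel with $Q(a,a')\ge\frac34p_{a'}$. It is self-adjoint on $L^2(p)$. Its eigenvalues are $1$ on the constants, $-\rho$ on $H$, and $0$ on the orthogonal complement of both.

The mean of $f$ under $Q(a,\cdot)$ is $\bar y-\rho g(a)\in F^d$. Apply (∗) to each row of $Q$, and apply Lemma 6 to all the resulting distributions. We obtain weights $w_1,\dots,w_N\ge N^{-2}$, with

$$N\le(r(1+2\theta)+o(1))\frac{\log n}{\log\log n}. \tag{6}$$

For each $a$, we also obtain a random column whose $w$-weighted average of $g$ is surely $-\rho g(a)$, and whose entries have laws within $\eta$ of $Q(a,\cdot)$.

Given $x\in\mathcal X^n$, draw the column for $x_t$ independently at each time $t$. Call the resulting rows $Z_1,\dots,Z_N\in\mathcal X^n$. The list with rows $x,Z_1,\dots,Z_N$ and weights proportional to $\rho,w_1,\dots,w_N$ is balanced.

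The relative entropy of the law of $Z_j$ with respect to $Q^{\otimes n}(x,\cdot)$ is at most $Cn\eta^2$. By Pinsker's inequality,

$$d_{TV}\big(\text{law of }Z_j,\ Q^{\otimes n}(x,\cdot)\big)\le Cn^{-\theta}. \tag{7}$$

We claim that $N^*(n)\le N+1$ for large $n$. Since $\theta$ is arbitrarily small, the upper bound then follows from (6).

*Step 2: separation.* Suppose the claim fails. By Lemma 5 and the separation theorem, there is a function $\phi$ on $\mathcal X^n$ with $\mathbb E_\mu\phi<0$ and with nonnegative mean under every balanced list of at most $N+1$ rows.

Both properties survive averaging over permutations of time. So we may assume that $\phi(x)$ depends only on the vector $\nu(x)$ of symbol counts. Both properties also survive subtracting an element of

$$\mathcal H=\Big\{\sum_th_t(x_t):h_t\in H\Big\}.$$

By convexity, some closest point of $\mathcal H$ to $\phi$ in $L^1(\mu)$ is permutation invariant. After subtracting it and rescaling, we have

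$$\|\phi\|_1=\min_{h\in\mathcal H}\|\phi-h\|_1=1. \tag{8}$$

By Step 1, for every $x$,

$$\rho\,\phi(x)+\sum_jw_j\phi(Z_j)\ge0\quad\text{almost surely}. \tag{9}$$

*Step 3: $\phi$ is not very negative.* Put $\sigma(x)=|\nu(x)-np|/\sqrt n$. Hoeffding's inequality gives $\mathbb E_\mu e^{c_1\sigma^2}\le C$ for some $c_1>0$, and we may assume $\theta\le c_1/2$.

By Stirling's formula, every possible count vector has $\mu$-probability at least $cn^{-(m-1)/2}e^{-C\sigma^2}$.

On the other hand, given $x$, the vector $\nu(Z_j)$ takes each value with probability at most $Cn^{-(m-1)/2}$. To see this, note that each entry of $Z_j$ has law at least $p/2$, so it can be generated by sampling from $p$ with probability $1/2$. Except with exponentially small probability, at least $n/4$ entries are generated in this way. Their counts are multinomial, and the largest atom of that multinomial is $O(n^{-(m-1)/2})$.

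The conditional mean of $\nu(Z_j)$ is $np-\rho(\nu(x)-np)\Pi+O(n\eta)$. By Hoeffding's inequality and a union bound, the event

$$\mathcal E=\{\sigma(Z_j)\le C\rho\,\sigma(x)+C\sqrt{\ln N}\ \text{ for all }j\}$$

has probability at least $1/2$. Comparing the two bounds on count probabilities, and using (8), we get

$$\mathbb E\big[|\phi(Z_j)|\mathbf 1_{\mathcal E}\big]\le N^Ce^{C_1\rho^2\sigma(x)^2}.$$

Multiply (9) by $\mathbf 1_{\mathcal E}$ and take expectations. This gives, uniformly in $x$,

$$\phi_-(x)\le n^{o(1)}e^{C_1\rho^2\sigma(x)^2}. \tag{10}$$

Now fix $\rho\le1/2$ so small that $4C_1\rho^2<\theta$. Let $\mathcal T=\{x:\sigma(x)^2\le\ln n\}$. Then (10) and the bound on $\mathbb E_\mu e^{c_1\sigma^2}$ yield

$$\max_{\mathcal T}\phi_-\le n^{C_1\rho^2+o(1)},\qquad\mathbb E_\mu\big[(1+\phi_-)\mathbf 1_{\mathcal T^c}\big]\le n^{-\theta+o(1)}. \tag{11}$$

*Step 4: truncation.* Let $B=n^{2C_1\rho^2}$ and $\psi=\min(\phi,B)\mathbf 1_{\mathcal T}$. For large $n$, we have $|\psi|\le B$, and

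$$\psi\le\phi+\phi_-\mathbf 1_{\mathcal T^c}. \tag{12}$$

If $x$ and all the $Z_j$ lie in $\mathcal T$, then (9) remains true with $\psi$ in place of $\phi$. Indeed, a truncated term contributes at least $N^{-2}B$, and by (11) this exceeds the sum of all the negative terms.

Draw $x\sim\mu$. Since $Q^{\otimes n}$ preserves $\mu$, (7) and (11) show that one of the $N+1$ rows lies outside $\mathcal T$ with probability at most $n^{-\theta+o(1)}$. Define

$$\chi=\rho\psi+Q^{\otimes n}\psi .$$

Averaging the truncated form of (9) and using (7) gives $\mathbb E_\mu\chi_-\le Bn^{-\theta+o(1)}$. By (11), (12) and $\mathbb E_\mu\phi<0$, we also have

$$\mathbb E_\mu\chi=(1+\rho)\mathbb E_\mu\psi\le n^{-\theta+o(1)}.$$

Hence $\|\chi\|_1=\mathbb E_\mu\chi+2\mathbb E_\mu\chi_-\le Bn^{-\theta+o(1)}$. As $|\chi|\le2B$,

$$\|\chi\|_2^2\le B^2n^{-\theta+o(1)}\to0 .$$

*Step 5: the contradiction.* Every eigenvalue of $Q^{\otimes n}$ is zero or a power of $-\rho$. The eigenspace of $-\rho$ is exactly $\mathcal H$, and every other eigenvalue $\lambda$ satisfies $|\rho+\lambda|\ge\rho/2$.

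Let $h$ be the orthogonal projection of $\psi$ onto $\mathcal H$. Then $\|\psi-h\|_2\le2\|\chi\|_2/\rho\to0$. By (11) and (12), $\mathbb E_\mu(\phi-h)_-\to0$. Since $\phi-h$ has negative mean,

$$\|\phi-h\|_1\le2\,\mathbb E_\mu(\phi-h)_-\to0 .$$

This contradicts (8) and proves the claim. ∎

### D. Lower Bounds in Theorem 1

Scale $f$ to be integer-valued, and put $\epsilon_n=\ln n/\sqrt n$. Call a row *typical* if its time average of $f$ is within $\epsilon_n$ of $\bar y$. Suppose $\Delta=0$ with $N$ key values. We may assume $N\le(r+1)\log n/\log\log n$, since otherwise there is nothing to prove.

For a list, let $A$ be the integer matrix whose $j$-th column stacks the vectors $(1,f(x_{j,t}))$ for $t=1,\dots,n$. Balance means that $Aw$ consists of $n$ copies of $(1,\bar y)$.

Decompose the weight vector of each list in Lemma 5 into vertices of the polytope of its nonnegative solutions, and delete rows of weight zero. We may then assume that every list has positive weights and that its matrix $A$ has independent columns.

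By Hoeffding's inequality, the atypical sequences have $\mu$-probability at most $Ce^{-c\ln^2n}$. So in some list, the atypical rows have at most this total weight. Fix such a list, and choose rows of its matrix $A$ that form a nonsingular square matrix $A_0$.

*All rows of the list are typical.* By Cramer's rule,

$$w_j=\frac{c_0+c\cdot\bar y}{\det A_0},$$

where all the integers involved have absolute value at most $(CN)^N\le n^C$. If $\bar y$ is Diophantine, then $w_j\ge n^{-C}$. For large $n$, every row is therefore typical.

The same conclusion holds without the Diophantine condition if $N$ stays bounded. In that case only finitely many positive weights can occur.

*The matrix $A_0$ has $r$ small singular values.* Let $V$ be the space of vectors $v\in\mathbb R^{d+1}$ such that $(v,\dots,v)$ lies in the range of $A$. It is a rational subspace containing $(1,\bar y)$, so $\dim V\ge r+1$. The vectors of $V$ with first coordinate zero form a space of dimension at least $r$.

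For such a vector $v=(0,v')$, let $A\beta=(v,\dots,v)$. Then $\sum_j\beta_j=0$. Averaging the equations over time gives

$$v'=\sum_j\beta_j\Big(\frac1n\sum_tf(x_{j,t})-\bar y\Big).$$

Since all rows are typical, $|v|\le\epsilon_n\sqrt N\,|\beta|$. Hence $|A_0\beta|\le\sqrt N|v|\le\epsilon_nN|\beta|$ on a space of vectors $\beta$ of dimension at least $r$. So $A_0$ has $r$ singular values that are at most $\epsilon_nN$.

The squares of the other singular values sum to at most $CN^2$. By the arithmetic–geometric mean inequality, the product of those singular values is at most $(CN)^{N/2}$. Therefore

$$1\le|\det A_0|\le(\epsilon_nN)^r(CN)^{N/2}.$$

For $r\ge1$, this is impossible if $N$ stays bounded as $n\to\infty$. In the Diophantine case it gives $N\log(CN)\ge r\log n-O(\log\log n)$, and so $N\ge(r-o(1))\log n/\log\log n$. This completes the proof of Theorem 1. ∎

### E. Proof of Proposition 4

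*Part 1.* Let $\mathcal G_N$ be the set of values of zero-sum matrix games with at most $N$ rows and entries in $f(\mathcal X)$. The column player has an optimal strategy supported on at most $N$ columns. So each such value is the value of an $N\times N$ game, and $|\mathcal G_N|\le m^{N^2}$. By the Borel–Cantelli lemma, for almost every $p$,

$$\operatorname{dist}(\bar y,\mathcal G_N)\ge cm^{-2N^2}\quad\text{for all }N .$$

As in Section IV-D, take a balanced list whose atypical rows have total weight at most $Ce^{-c\ln^2n}$. Delete those rows, and consider the game with payoffs $f(x_{j,t})$. The renormalized weights guarantee the row player at least $\bar y-\epsilon_n$ for large $n$. A uniformly random column holds her to at most $\bar y+\epsilon_n$. Hence $cm^{-2N^2}\le\epsilon_n$, which gives the bound.

*Part 2.* We may take the alphabet to be $\{0,1\}$ and $f$ to be the identity. Let $\zeta=\mathbb P(X_1=1)/\mathbb P(X_1=0)$, and write $|x|$ for the number of ones in $x$.

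Fix a cryptogram, and let $x_j$ be the sequence that key $j$ maps to it, for those keys that have one. The posterior weight of $x_j$ is proportional to $\zeta^{|x_j|}$. Balance reads

$$\sum_j\zeta^{|x_j|}\big(x_{j,t}-\zeta(1-x_{j,t})\big)=0\quad\text{for all }t .$$

Since $\zeta$ is transcendental, this is a polynomial identity. Its lowest-order coefficient shows that the sequences with the fewest ones are zero at every time. So every cryptogram is an encryption of the all-zero sequence, and there are at most $N$ cryptograms. Decoding under any one key requires $2^n$ of them. ∎

## V. Proofs for a Fixed Key

*Proof of Theorem 3, part 1.* In Algorithm 1, every entry of $Z$ has law $p$. Given $J$, the transmitted columns are therefore i.i.d. copies of $Z$, so they are independent of $J$. The header is a one-time pad of $J$. Eve's posterior for $J$ thus remains $w$, and at every horizon

$$\Delta=\mathbb E\Big|\sum_jw_jf(Z_j)-\bar y\Big|^2 .$$

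If $p$ is rational with denominator $D\le N$, use $D$ equal weights and a random arrangement of $Dp_a$ copies of each $a$. This gives $\Delta=0$.

Otherwise, apply Lemma 6 with $\mathcal P=\{p\}$, whose rank is at most $m-1$. Take $\eta=c\,N^{-N/(2m)}$. The lemma uses at most $((m-1)/m+o(1))N$ particles, which is at most $N$ for large $N$. Pad with particles of weight zero.

Let $Z^0$ be the column given by the lemma, so that $\sum_jw_jf(Z^0_j)=\bar y$. By maximal coupling, we can change each entry with probability at most $m\eta$ to obtain $Z_j\sim p$ exactly. By Jensen's inequality,

$$\Delta\le\sum_jw_j\,\mathbb E|f(Z_j)-f(Z^0_j)|^2\le C\eta .$$

This is at most $N^{-N/(2m)}$ when $c$ is small. ∎

*Proof of Theorem 3, part 2.* Keep one coordinate of $f$ whose mean is irrational, and scale it to be integer-valued. Call its mean $\xi$. Let $\delta$ be the limit inferior of the optimal leakage for this scalar inference. It suffices to show that $\delta\ge N^{-CN}$.

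For a posterior list, put $y_{j,t}=f(x_{j,t})$ and consider

$$\frac1n\sum_t\Big(\sum_jw_jy_{j,t}-\xi\Big)^2+n^{1/4}\sum_jw_j\Big|\frac1n\sum_ty_{j,t}-\xi\Big| .$$

Its average over cryptograms is at most $\Delta+Cn^{-1/4}$, so some list attains this bound. Record the weights of that list and the empirical distribution of its columns. Pass to a convergent subsequence along which the leakage tends to $\delta$, and delete the rows whose limiting weight is zero.

We obtain a probability vector $w$ of length at most $N$, and a distribution $\pi$ on columns $y$ with entries in $f(\mathcal X)$, such that

$$\mathbb E_\pi y_j=\xi\ \text{ for all }j,\qquad\mathbb E_\pi(w\cdot y-\xi)^2\le\delta .$$

Replace $\pi$ by a vertex minimizer of the second expression, subject to the constraints $\mathbb E_\pi y_j=\xi$. Its nonzero probabilities solve a nonsingular system of at most $N+1$ equations. The coefficients are bounded integers, and the right sides are $1$ or $\xi$.

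By Cramer's rule and the Diophantine condition, each nonzero probability is at least $N^{-CN}$. Every column in the support of $\pi$ therefore satisfies

$$|w\cdot y-\xi|\le N^{CN}\sqrt\delta .$$

Let $v$ be the value of the matrix game formed by these columns. The row strategy $w$ and the column strategy $\pi$ show that

$$\xi-N^{CN}\sqrt\delta\le v\le\xi .$$

The value $v$ is the optimum of a linear program with at most $N+1$ variables and bounded integer data. It is thus a rational number with denominator at most $N^{CN}$. Since $\xi$ is irrational and Diophantine, $|\xi-v|\ge N^{-CN}$. After enlarging $C$, we conclude that $\delta\ge N^{-CN}$. ∎

## VI. Conclusions

For a finite-alphabet memoryless source, a rational-valued inference and an encoder with private randomness, the key needed for perfect distortion based security is governed by the arithmetic of the mean. A rational mean needs a bounded key. For a Diophantine mean, each independent irrational component costs $(1+o(1))\log n/\log\log n$ key values. When such a component is present, the long-run leakage of a fixed $k$-bit key is $2^{-\Theta(k2^k)}$.

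Several cases remain open. For inferences with irrational values, our bounds on the key length for almost every source differ by a factor of two. We have not found the constant in the exponent of Theorem 3, or the exact growth of $N^*(n)$ for means that are not Diophantine. Sources with memory are not covered.

## References

[1] C.-Y. Tsai, G. K. Agarwal, C. Fragouli and S. Diggavi, "A distortion based approach for protecting inferences," arXiv:1703.00482, 2017.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[3] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[4] C. Schieler and P. Cuff, "Secrecy is cheap if the adversary must reconstruct," in *Proc. IEEE ISIT*, 2012, arXiv:1205.3853.

[5] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014, arXiv:1305.3905.

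[6] G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli and P. Tabuada, "Distortion based light-weight security for cyber-physical systems," arXiv:2006.15998, 2020.

[7] C. T. Li and A. El Gamal, "Maximal correlation secrecy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] F. P. Calmon, M. Médard, M. Varia, K. R. Duffy, M. M. Christiansen and L. M. Zeger, "Hiding symbols and functions: New metrics and constructions for information-theoretic security," arXiv preprint, 2015.

[9] R. Wang, "Current open questions in complete mixability," *Probab. Surv.*, vol. 12, 2015, arXiv:1411.6190.

[10] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[11] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.

[12] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. Phys.*, vol. 12, 1933.
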